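# A SHORT PROOF OF EREMIN'S ESTIMATES FOR THE "PENALTY" METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove all four assertions of Eremin's theorem on the quadratic penalty for a convex program in $R^n$ that has an optimal point and Lagrange multipliers. The multipliers are used once, to estimate the optimal value. The other three assertions follow by contracting toward an optimal point, and the estimates come out with the best possible constants. The classical proof of the companion theorem on the exact penalty is included.

This note concerns the passage from the convex program

$$\max_{x\in M_0\cap M}(c,x)$$

to the problem

$$\sup_{x\in M}\,[(c,x)-\Phi(x,\mathbf K)],$$

in which the constraints describing $M_0$ are replaced by a penalty $\Phi$ with weights $\mathbf K$. For the quadratic penalty, Theorem 1 of Eremin ⁽¹⁾ gives a condition for solvability of the second problem and bounds the errors in the optimal value, in the constraints and in the objective. Only the first of these bounds is proved there. His Theorem 2 says that a linear penalty is exact once the weights exceed the moduli of the multipliers.

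Exact penalties were also introduced by Zangwill ⁽²⁾; see ⁽³⁾ for their history. The shortest earlier treatment of the quadratic estimates known to me is of the kind given in ⁽⁴⁾, Lemma 1 (for a related estimate see ⁽⁵⁾, Theorem 4.1). It combines the saddle-point inequality with the Cauchy–Schwarz inequality and solves a quadratic inequality for the residual. Solvability then needs a separate argument, usually taken from the theory of recession directions (⁽⁶⁾, §§ 8, 27). Sharp constants can be obtained by a further tool, the interpretation of the penalty problem as a proximal step in the dual ⁽⁷⁾.

Here one observation replaces these three arguments: *contraction toward an optimal point with ratio $t$ multiplies the gain in the objective by $t$, and the penalty by at most $t^2$.* It proves solvability and reduces the last two error bounds to the first. The simplification consists in this reduction, and no priority is claimed for the constants. Inequality (3) below and its use for the two optimal values are Eremin's. Passing to a limit on a sphere is the usual device behind recession directions. Inequality (5) has a counterpart in Tikhonov regularization of linear equations ⁽⁸⁾.

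**I. Problem C.** Maximize $(c,x)$ over the solutions of

$$f_j(x)\le 0\quad(j\in J_1);\qquad f_j(x)=0\quad(j\in J_2).\tag{1}$$

Here $J_1,J_2$ partition $\{1,\dots,l\}$, and the $f_j$ are convex and differentiable on $R^n$, and affine for $j\in J_2$. Define the residuals

$$r_j=\max\{f_j,0\}\quad(j\in J_1),\qquad r_j=|f_j|\quad(j\in J_2).$$

They are nonnegative, continuous and convex, and (1) says that they all vanish. Fix a second partition $\{1,\dots,l\}=S_0\cup S$, with $S_0\ne\emptyset$ (otherwise nothing is penalized), and weights $K_j>0$ for $j\in S_0$. The retained constraints define the closed convex set

$$M=\{x: r_j(x)=0,\ j\in S\}.$$

**Problem C₁.** Find

$$\widetilde m_1(\mathbf K)=\sup_{x\in M}\,[(c,x)-\Phi_1(x)],\qquad \Phi_1(x)=\sum_{S_0}K_jr_j^2(x).$$

We assume throughout that C has an optimal point $\tilde x$. Its optimal value is denoted by $\widetilde m$ and its optimal set by $\widetilde M$. The theorems are stated in terms of multipliers $u_j^0$, which may be any numbers such that

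$$u_j^0\ge0\ \ (j\in J_1),\qquad c=\sum_1^l u_j^0\nabla f_j(\tilde x),\qquad \widetilde m=\sum_1^l u_j^0\,[(\nabla f_j(\tilde x),\tilde x)-f_j(\tilde x)].\tag{2}$$

These relations define the multipliers in ⁽¹⁾ as well, where a regularity condition is imposed to guarantee their existence. We assume only (2), so every case considered there is covered. Put

$$K=\min_{S_0}K_j,\qquad \|u^0\|^2=\sum_{S_0}(u_j^0)^2.$$

**Theorem 1.** *Let C have an optimal point and multipliers satisfying (2). Then, for arbitrary positive weights:*

1) *if $\widetilde M$ is bounded, the optimal set of C₁ is nonempty and bounded;*

2) $\displaystyle \widetilde m\le\widetilde m_1(\mathbf K)\le\widetilde m+\sum_{S_0}\frac{(u_j^0)^2}{4K_j}$;

3) *every optimal point $\bar x$ of C₁ satisfies*

$$\max_j r_j(\bar x)\le\Big[\sum_1^l r_j^2(\bar x)\Big]^{1/2}\le\frac{\|u^0\|}{2K};$$

4) *every such point also satisfies*

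$$0\le(c,\bar x)-\widetilde m\le\sum_{S_0}\frac{(u_j^0)^2}{2K_j}\le\frac{\|u^0\|^2}{2K}.$$

This contains Theorem 1 of ⁽¹⁾. There the bound on $\max_j r_j(\bar x)$ is larger by the factor $\sqrt2+1$, and the bound in 4), stated for equal weights, is larger by the factor $(\sqrt2+2)|S_0|$.

*Proof.* Write $g(x)=(c,x)-\widetilde m$ and $\Delta=\widetilde m_1(\mathbf K)-\widetilde m=\sup_M(g-\Phi_1)$.

*Assertion 2).* For $x\in M$, relations (2) and convexity give

$$g(x)=\sum_1^l u_j^0\,[f_j(\tilde x)+(\nabla f_j(\tilde x),x-\tilde x)]\le\sum_1^l u_j^0f_j(x)\le\sum_{S_0}|u_j^0|\,r_j(x).\tag{3}$$

(For $j\in J_2$ the bracket equals $f_j(x)$, so the sign of $u_j^0$ does not matter.) Since $|u_j^0|r-K_jr^2\le (u_j^0)^2/(4K_j)$ for all real $r$, the upper bound follows. Taking $x=\tilde x$ gives $\Delta\ge0$.

*The contraction.* For $x\in M$ and $0\le t\le1$, let $x_t=\tilde x+t(x-\tilde x)\in M$. Each $r_j$ is convex and vanishes at $\tilde x$, so $0\le r_j(x_t)\le t\,r_j(x)$. Therefore

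$$g(x_t)=t\,g(x),\qquad \Phi_1(x_t)\le t^2\,\Phi_1(x).\tag{4}$$

*Assertions 3) and 4).* Comparing the optimal point $\bar x$ with $\bar x_t$, we get

$$t\,g(\bar x)-t^2\Phi_1(\bar x)\le g(\bar x)-\Phi_1(\bar x).$$

For $t<1$ this says $(1+t)\Phi_1(\bar x)\le g(\bar x)$. Letting $t\to1$ gives $2\Phi_1(\bar x)\le g(\bar x)=\Delta+\Phi_1(\bar x)$, whence

$$K\sum_1^l r_j^2(\bar x)\le\Phi_1(\bar x)\le\Delta\le g(\bar x)\le2\Delta.\tag{5}$$

Substituting the bound 2) for $\Delta$ yields both assertions.

*Assertion 1).* The closed set $D=\{x\in M:\Phi_1(x)\le g(x)\}$ consists of the points that are at least as good as $\tilde x$ in C₁. The objective is continuous, so it suffices to show that $D$ is bounded.

Take a sphere centered at $\tilde x$ with $\widetilde M$ strictly inside it. If $x\in D$ lies outside the sphere, choose $t\in(0,1)$ so that $y=x_t$ lies on it. By (4),

$$0\le\Phi_1(y)\le t^2g(x)=t\,g(y).$$

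If $D$ were unbounded, there would be a sequence of such pairs $(t,y)$ with $t\to0$ and $y$ converging to a point $y^*\in M$ on the sphere. In the limit, $\Phi_1(y^*)=0$ and $g(y^*)\ge0$. Thus $y^*\in\widetilde M$, contrary to the choice of the sphere. ∎

The constants cannot be lowered. For the problem $\max\{x:x\le0\}$ on the line, with its one constraint penalized, we have $u^0=1$, $\bar x=1/(2K)$ and $\Delta=1/(4K)$. All the upper bounds in 2)–4) are then attained.

The corollaries of ⁽¹⁾ follow under the hypotheses of Theorem 1. The first is immediate from 2).

**Corollary 1.** *The values $\widetilde m_1(\mathbf K)$ tend to $\widetilde m$ when $K\to\infty$.*

**Corollary 2.** *For bounded $\widetilde M$ and any choice of optimal points $\bar x(\mathbf K)$ of C₁, we have $\operatorname{dist}(\bar x(\mathbf K),\widetilde M)\to0$ when $K\to\infty$.*

Indeed, for $K\ge1$ these points lie in the compact set $D$ constructed for unit weights. By 3) and 4), all their limit points as $K\to\infty$ belong to $\widetilde M$.

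**Corollary 3.** *When all the $f_j$ are affine, every optimal point $\bar x$ of C₁ satisfies*

$$\operatorname{dist}(\bar x,\widetilde M)\le C_0\frac{\|u^0\|}{2K},$$

*with $C_0$ determined by the matrix of (1) alone.*

For this corollary only, we use the following sensitivity theorem (⁽⁹⁾, Theorem 10.5). For each matrix $A$ there is a constant $C_0$ such that, whenever $\max\{(c,x):Ax\le b\}$ and $\max\{(c,x):Ax\le b'\}$ are both finite, every optimal point of one lies within $C_0\|b-b'\|_\infty$ of the optimal set of the other.

The point $\bar x$ maximizes $(c,x)$ subject to $r_j(x)\le r_j(\bar x)$ for $1\le j\le l$, because every such $x$ lies in $M$ and pays no greater penalty. When each equation in (1) is written as two inequalities, this system is (1) with its right-hand sides shifted by the numbers $r_j(\bar x)$. It remains to apply 3).

**II. Problem C₂.** Find

$$\widetilde m_2(\mathbf K)=\sup_{x\in M}\,[(c,x)-\Phi_2(x)],\qquad\Phi_2(x)=\sum_{S_0}K_jr_j(x).$$

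**Theorem 2.** *Let C have an optimal point and multipliers satisfying (2), and let $K_j>|u_j^0|$ for all $j\in S_0$. Then:*

1) $\widetilde m_2(\mathbf K)=\widetilde m$;

2) *the optimal set of C₂ is $\widetilde M$.*

*Proof.* By (3), for $x\in M$,

$$(c,x)-\Phi_2(x)\le\widetilde m-\sum_{S_0}(K_j-|u_j^0|)\,r_j(x).$$

So the objective of C₂ is strictly less than $\widetilde m$ at points of $M$ that violate (1). At points satisfying (1) it equals $(c,x)$. Both assertions follow. ∎

**Remark.** The proof of Theorem 2 is Eremin's argument in shorter notation, and no simplification of the known proof is claimed for it. In Theorem 1, the proofs of 1) and (5) use neither multipliers nor derivatives, so these two statements hold for solvable problems with no regularity condition. On the other hand, (5) concerns exact solutions of C₁, whereas the estimates in ⁽⁴⁾ and ⁽⁵⁾ also cover approximate ones.

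**III.** The versions of both theorems with slack variables, noted in ⁽¹⁾, reduce to those above. Suppose that for some indices $j\in J_1\cap S_0$ the residual $r_j(x)$ in the penalty is replaced by $|f_j(x)+z_j|$, with a new variable $z_j\ge0$. We have

$$\min_{z_j\ge0}|f_j(x)+z_j|=r_j(x),$$

and the minimum is attained only at $z_j=\max\{-f_j(x),0\}$. Hence the optimal value is unchanged, and the new optimal set is the graph of a continuous map over the old one. In particular, it is compact when the old one is, and all the assertions carry over.
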